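# When does a non-linear latent variable model learn the quantile function?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-linear latent variable model applies an unknown transfer function to a $\mathrm U(0,1)$ variable and adds Gaussian noise. All measure-preserving rearrangements of the transfer function have the same likelihood. We determine when its posterior nevertheless converges to the true quantile function, up to reflection. The prior is a randomly rescaled squared exponential Gaussian process with no shape constraint, and the true log-density is $\beta$-Hölder on $[0,1]$. Convergence holds at every such density if and only if $\beta\ge1$. For $\beta>1$, posterior draws are strictly monotone with probability tending to one. For $\beta<1$ and a generic density, the posterior along a subsequence fits the distribution with folded functions that stay a fixed $L_1$ distance from the quantile function. The main tool is a sharp lower bound on the Hellinger distance in terms of the curvatures of the transfer function at its critical points.

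## 1 Introduction

Kundu and Dunson (2014) proposed estimating a density through the model $Y=\mu(\eta)+\epsilon$, with $\eta$ uniform, $\epsilon$ Gaussian, and a Gaussian process prior on the *transfer function* $\mu$. This non-linear latent variable model (NL-LVM) is a univariate relative of the GP-LVM of Lawrence (2005). Part of its appeal is that $\mu$ can be thought of as a quantile function.

The theory uses the same idea. Pati, Bhattacharya and Dunson (2011), Zhou, Pati, Bhattacharya and Dunson (2017) and Plummer et al. (2021) study contraction rates for the density by bounding the prior mass near a quantile function. Kwon and Chae (2024) obtain near-minimax rates for a likelihood estimator with a neural transfer function. None of these results says where the posterior of $\mu$ lies. Since $\mu$ is not identified, work that needs to interpret it imposes monotonicity; arXiv:2612.12402 is a recent example.

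We ask whether the unconstrained posterior finds the quantile function by itself. To our knowledge this has not been studied. The likelihood cannot distinguish the quantile function from its rearrangements, and the prior favors oscillating paths once the rescaling is large, so one might expect a negative answer.

Our main contribution is to show that the answer changes exactly at Lipschitz smoothness. Each critical point of a smooth $\mu$ creates an inverse square-root singularity in the law of $\mu(\eta)$, the classical fold caustic. We prove that these singularities can neither cancel each other nor be hidden by the noise. For Lipschitz densities this forces the posterior to be monotone, except possibly in vanishing strips at the two ends. For rougher densities, a function that crosses most of the support twice can gain more prior mass than its folds lose in likelihood, and the posterior is generically inconsistent.

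Section 2 collects notation and cited results. Sections 3 and 4 describe the true density and the model, and Section 5 states the theorem. Section 6 contains auxiliary results, three of which are proved in the Appendix. Section 7 proves the theorem, and Section 8 discusses its limits.

## 2 Notations

The observations $Y_1,\dots,Y_n$ are i.i.d. with density $f_0$, and $L=\lceil\log n\rceil$. We write $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$, $\mathrm{KL}(f,g)=\int f\log(f/g)$ and $V(f,g)=\int f\log^2(f/g)$. The $L_p$ norm over $S$ is $\|\cdot\|_{p,S}$. When $S$ is omitted it is $[0,1]$ for transfer functions and $\mathbb R$ otherwise. Lebesgue measure is $|S|$, covering numbers are $N(\cdot)$, and $\hat u(\omega)=\int u(t)e^{-i\omega t}dt$. Positive constants $c,C$ may change between lines. We fix an even Schwartz function $\Psi$ such that $\hat\Psi$ is supported in $[-1,1]$ and equals one near zero.

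Functions on a fixed bounded interval with supremum norm and total variation at most $R$ satisfy
$$\log N(\epsilon,\cdot,\|\cdot\|_1)\le CR/\epsilon \tag{2.1}$$
(van der Vaart and Wellner, 1996, Theorem 2.7.5).

Let $W^a$ be the centered Gaussian process with covariance $e^{-a^2(s-t)^2}$. Its spectral density is $\varrho_a(\omega)=(2\sqrt\pi a)^{-1}e^{-\omega^2/(4a^2)}$. Its reproducing kernel Hilbert space $\mathbb H^a$ on $[0,1]$ satisfies, for $u\in L_2(\mathbb R)$ and symmetric $E$,
$$\|u\|_{\mathbb H^a}^2\le a\int|\hat u|^2e^{\omega^2/(4a^2)}d\omega,\qquad P(W^a-u\in E)\ge e^{-\|u\|^2_{\mathbb H^a}/2}P(W^a\in E); \tag{2.2}$$
see van der Vaart and van Zanten (2008, 2009). Borell's inequality gives $P(\|X\|>E\|X\|+x)\le e^{-x^2/(2v)}$ for a centered Gaussian element with weak variance $v$. The correlation inequality of Royen (2014) gives $P(X\in E\cap E')\ge P(X\in E)P(X\in E')$ for closed symmetric convex sets.

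We also use the following standard facts (Ghosal, Ghosh and van der Vaart, 2000; Ghosal and van der Vaart, 2017). Let $\Pi$ be a prior, $\Pi_n$ its posterior, and $Z_n=\int\prod_i(f/f_0)(Y_i)\,d\Pi$. With probability at least $1-1/(n\epsilon^2)$,
$$Z_n\ge e^{-2n\epsilon^2}\,\Pi\{\mathrm{KL}(f_0,f)\vee V(f_0,f)\le\epsilon^2\}. \tag{2.3}$$
Call $E_n$ *negligible* if $E_{f_0}\Pi_n(E_n)\to0$. Suppose $Z_n\ge z_n$ with probability tending to one. Then $E_n$ is negligible if $\Pi(E_n)=o(z_n)$, or if there are randomized tests with level $o(1)$ and type II error $o(z_n)$ uniformly on $E_n$. If $h(g_0,g_1)>\epsilon$, there is a test of $g_0$ against $\{h(\cdot,g_1)\le\epsilon/2\}$ with both errors at most $e^{-n\epsilon^2/8}$.

## 3 Assumptions on the true density

**Assumption 3.1.** The density $f_0$ vanishes outside $[0,1]$, and $\log f_0\in C^\beta[0,1]$.

Here $C^\beta$ is the Hölder space, and $\beta=1$ means Lipschitz. This is the smoothness condition of Zhou et al. (2017). Let $F_0$ be the distribution function and $\mu_0=F_0^{-1}\in C^{\beta+1}[0,1]$.

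For $\beta<1$, let $\mathcal F^\beta$ be the closure of the densities with $\log f\in C^\infty[0,1]$ in the metric $\|\log f-\log g\|_{C^\beta}$. This is a complete metric space whose members satisfy Assumption 3.1. A property is *generic* if it holds outside a countable union of nowhere dense sets.

The auxiliary results concern densities supported on $[0,1]$ that satisfy
$$1/\Gamma\le f_0(x)\le\Gamma,\qquad |f_0(x)-f_0(y)|\le H|x-y|^{1/2}\qquad(x,y\in[0,1]). \tag{3.1}$$
Their constants will not depend on $H$, which affects only how large $n$ must be.

## 4 The NL-LVM model

Let $\nu_\mu$ be the law of $\mu(\eta)$, let $F_\mu$ be its distribution function, and let $\phi_\sigma$ be the $\mathrm N(0,\sigma^2)$ density. An observation has density
$$f_{\mu,\sigma}(y)=\int_0^1\phi_\sigma(y-\mu(t))\,dt=(\phi_\sigma*\nu_\mu)(y).$$
We refer to $t$ as time. Lemma 6.1 of Zhou et al. (2017) implies
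$$h(f_{\mu_1,\sigma_1},f_{\mu_2,\sigma_2})\le C\,\frac{\|\mu_1-\mu_2\|_\infty+|\sigma_1-\sigma_2|}{\sigma_1\wedge\sigma_2}. \tag{4.1}$$
Fubini's theorem gives
$$\|F_{\mu_1}-F_{\mu_2}\|_1\le\|\mu_1-\mu_2\|_1,\quad\text{with equality if both }\mu_i\text{ are nondecreasing}. \tag{4.2}$$
The same holds when time is restricted to a measurable subset of $[0,1]$.

A *fold* of $\mu$ is a zero of $\mu'$. The folds cut $[0,1]$ into *laps*. Each lap contributes $p(y)=1/|\mu'(t)|$ to the density of $\nu_\mu$ at $y=\mu(t)$.

Under a stationary Gaussian prior, the posterior is invariant under $\mu\mapsto\mu(1-\cdot)$. We therefore measure error by
$$d(\mu,\mu_0)=\min\{\|\mu-\mu_0\|_1,\ \|\mu(1-\cdot)-\mu_0\|_1\}.$$

## 5 The main theorem

**Assumption 5.1.** Given $A=a$, $\mu$ is distributed as $W^a$. The density $g$ of $A$ satisfies $e^{-D_1a\log^qa}\le g(a)\le e^{-D_2a}$ for large $a$, where $D_1,D_2>0$ and $0\le q<3/2$.

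**Assumption 5.2.** The scale $\sigma>0$ is independent of $(\mu,A)$, and $\Pi(s\le\sigma\le2s)\ge s^{D_3}$ for some $D_3$ and all small $s$.

Assumption 5.1 includes the transfer function priors of Zhou et al. with $q<3/2$, in particular gamma rescaling. Assumption 5.2 holds for gamma, half-normal and half-Cauchy priors.

Zhou et al. instead take $\sigma$ inverse-gamma. We depart from this because $f_0$ jumps at $0$ and $1$. By Lemma 6.1 below, an inverse-gamma prior gives a Hellinger ball of radius $\epsilon$ mass at most $e^{-c/\epsilon^2}$, so the usual prior mass condition fails for $\epsilon=o(n^{-1/4})$.

**Theorem 5.1.** *Let Assumptions 5.1 and 5.2 hold, and put $\epsilon_n=(L/n)^{\beta/(2\beta+1)}$.*

*(a) If $f_0$ satisfies Assumption 3.1 with $\beta>1$, then for some $C$,*
$$E_{f_0}\Pi_n\{\mu'\text{ has no zero in }[0,1],\ d(\mu,\mu_0)\le C\epsilon_n\}\to1.$$

*(b) If $f_0$ satisfies Assumption 3.1 with $\beta=1$, then for $\tau_n=L\epsilon_n$ and some $C$,*
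$$E_{f_0}\Pi_n\{\mu'\text{ has no zero in }[\tau_n,1-\tau_n],\ d(\mu,\mu_0)\le C\tau_n\}\to1.$$

*(c) If $0<\beta<1$, then for generic $f_0\in\mathcal F^\beta$ there is $\delta>0$ such that*
$$\limsup_{n\to\infty}E_{f_0}\Pi_n\{\|F_\mu-F_0\|_1<n^{-1/4},\ d(\mu,\mu_0)>\delta\}=1.$$

In (c) the distribution is learned but the quantile function is not. By (4.2), the event there contains no monotone function once $n^{-1/4}\le\delta$.

**Remark 5.1.** The following balance guides the proof. If $\mu$ uses frequencies up to $K$, a fold has curvature at most of order $K^2$ and costs at least of order $nK^{-2}\log K$ in log-likelihood. Folding can gain order $K\log K$ in log prior mass. The two balance at $K\asymp n^{1/3}$, while a $\beta$-smooth density calls for $K\approx n^{1/(2\beta+1)}$.

## 6 Auxiliary results

We first show that a good fit requires a small bandwidth.

**Lemma 6.1.** *Assume (3.1) and write $h=h(f_{\mu,\sigma},f_0)$. There are $c,C$ depending only on $\Gamma$ such that, if $h\le c$, then $\sigma\le Ch^2$ and $\nu_\mu(J)\le C|J|$ for every interval with $|J|\ge h^2$.*

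*Proof.* Put $f=f_{\mu,\sigma}$, $s=\sigma\wedge\frac12$ and $m_k=\int_{ks}^{(k+1)s}f$. The Cauchy–Schwarz inequality gives $f(y)^2\le e\,f(y-s)f(y+s)$, and then $m_0^2\le e\,m_{-1}m_1$.

Each $\sqrt{m_k}$ is within $h$ of the corresponding quantity for $f_0$. So if $h^2\le s/(4\Gamma)$, then $m_{-1}\le h^2$, $m_0\ge s/(4\Gamma)$ and $m_1\le4\Gamma s$. In every case $s\le Ch^2$, which proves the first claim. If $J'$ is the $\sigma$-neighborhood of $J$, then $\nu_\mu(J)\le2\int_{J'}f\le4\Gamma|J'|+4h^2$. ∎

The next inequality is the main tool. It allows any bandwidth and any number and arrangement of folds.

**Lemma 6.2.** *Assume (3.1) and let $D\ge1$. There are $C=C(\Gamma)$ and $\kappa_0=\kappa_0(\Gamma,H,D)$ with the following property. If $\kappa\ge\kappa_0$, $\mu$ is smooth, and*
$$\|\mu''\|_\infty\le\kappa,\qquad\|\mu'''\|_\infty\le\kappa^{3/2},\qquad h^2(f_{\mu,\sigma},f_0)\le\kappa^{-1}\log^D\kappa,$$
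*then*
$$\sum_{t:\,\mu'(t)=0}\frac1{|\mu''(t)|}\le\frac{C\,h^2(f_{\mu,\sigma},f_0)}{\log\kappa}. \tag{6.1}$$

*Proof.* Write $f=f_{\mu,\sigma}$, $h=h(f,f_0)$ and $r_0=\kappa^{-1}\log^D\kappa$. The constants $c,C$ depend only on $\Gamma$.

*Step 1: the shape of a fold.* For every $t$,
$$\max\{|\mu'(t)|,\ r_0|\mu''(t)|\}\ge c. \tag{6.2}$$
Indeed, fix $R$ larger than the constant in Lemma 6.1. If (6.2) failed for a small enough $c$, Taylor's formula would confine $\mu$ to an interval of length $r_0$ for a time $Rr_0$, contradicting that lemma.

The folds $t_j$ are therefore nondegenerate and finite in number. Put
$$y_j=\mu(t_j),\qquad w_j=|\mu''(t_j)|^{-1/2}\in[\kappa^{-1/2},Cr_0^{1/2}],\qquad m=\sum_jw_j\delta_{y_j}.$$
Say that fold $j$ *faces* the side of $y_j$ on which $\mu$ lies near $t_j$.

Within time $\kappa^{-2/3}$ of $t_j$ we have $\mu''=(1+o(1))\mu''(t_j)$, and in that time $\mu$ moves by more than $\kappa^{-1/2}$. So at least one adjacent lap, the *long lap*, has range longer than $\kappa^{-1/2}$. On each adjacent lap,
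$$p(y)\asymp w_j|y-y_j|^{-1/2},\qquad|\mu''|\asymp w_j^{-2}\qquad(|y-y_j|\le\kappa^{-1/2}). \tag{6.3}$$
Integrating along the long laps and using Lemma 6.1 gives
$$\#\{j:y_j\in J\}\le C\sqrt{\kappa|J|}\quad\text{for intervals with }r_0\le|J|\le\kappa^{-1/2}. \tag{6.4}$$

*Step 2: convexity.* On every lap,
$$p''=\frac{3\mu''^2-\mu'\mu'''}{|\mu'|^5}\ge2\mu''^2p^5-C\kappa^{3/2}p. \tag{6.5}$$
Where $|\mu'|<c$ this holds because (6.2) gives $|\mu'\mu'''|\le\mu''^2$. Elsewhere it holds because $p^4\le Cp$.

Fix a smooth nonzero $\chi\ge0$ supported in $[1/3,2/3]$. For closed dyadic intervals $J=[y_J,y_J+r]$ with $r_0\log\kappa\le r\le\kappa^{-9/10}$, define
$$\psi_J(y)=r^{-1/2}\chi''\big((y-y_J)/r\big),\qquad c_J=\int\psi_J(f-f_0).$$
Call $J$ *regular* if it contains none of $0,1,\mu(0),\mu(1)$. We claim that for regular $J$,
$$c_J\ge c\sum_jw_j(r/\ell_j)^{5/2}-Cm(J)-\kappa^{-2/3}. \tag{6.6}$$
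The sum is over folds with $y_j\notin J$ that face $J$ and have $\ell_j:=\max_{y\in J}|y-y_j|\le\kappa^{-1/2}$.

To prove this, write $\int\psi_Jf=E\int\psi_J(y+\sigma G)\,d\nu_\mu(y)$ with $G$ standard normal. Since $\sigma\le Cr_0$, the shifted function is supported in $J$ except with probability $e^{-c\log^2\kappa}$. A lap whose range meets $J$ is of one of two kinds.

- It ends at a fold $k$ with $y_k\in J$. By (6.3) it contributes at least $-Cw_k$.
- It crosses $J$ with both end values outside $J$. Integrate by parts twice and use (6.5). The negative terms sum to at most $C\kappa^{3/2}r^{3/2}\nu_\mu(J)\le C\kappa^{-3/4}$. By (6.3), the positive term on the long lap of a fold $j$ in the sum is at least $cw_j(r/\ell_j)^{5/2}$.

Finally $|\int\psi_Jf_0|\le CHr$. This proves (6.6).

We also have
$$\sum_Jc_J^2\le Ch^2. \tag{6.7}$$
Indeed, $f-f_0=2\sqrt{f_0}\,v+v^2$ with $v=\sqrt f-\sqrt{f_0}$. Dyadic dilates and translates of a smooth, compactly supported function of mean zero satisfy Bessel's inequality up to a constant, which handles the first term. The second contributes at most $Ch^4/r$ at scale $r$, and these bounds sum to at most $Ch^2$ since $r\ge h^2$.

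*Step 3: there are few folds.* Let $r$ be the smallest scale, and let $\ell=C'\kappa r^2$. Within distance $\ell$ of $y_j$, on the side that the fold faces, lie at least $C'\kappa r-2$ dyadic intervals of length $r$. By (6.4), at most $C\sqrt{C'}\kappa r+8$ of them are irregular or contain some $y_k$.

For large $C'$, each fold therefore faces a regular $J$ with $m(J)=0$ and $\ell_j\le\ell$. By (6.6), $c_J\ge\kappa^{-1/2}(\log\kappa)^{-O(1)}$. By (6.4), one $J$ serves at most $(\log\kappa)^{O(1)}$ folds. Now (6.7) bounds the number of folds by $(\log\kappa)^{O(1)}$, and hence
$$m(\mathbb R)\le(\log\kappa)^{O(1)}\min_jw_j. \tag{6.8}$$

*Step 4: each fold is visible at most scales.* Put $m_j(r)=m([y_j-r,y_j+r])$ and fix a small $\varepsilon=\varepsilon(\Gamma)$. Call $r$ *good for $j$* if $m_j(4r)\le(1+\varepsilon)m_j(r)$ and the set $\{r<|y-y_j|\le4r\}$ contains none of $0,1,\mu(0),\mu(1)$. By (6.8), only $O(\log\log\kappa)$ scales are not good. So at least $c\log\kappa$ are good.

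At a good scale, folds carrying at least half of the weight $m_j(r)$ face the same direction. Let $j$ *select* a dyadic $J$ of length $r$ on that side, inside $\{r<|y-y_j|\le4r\}$. It is regular and $m(J)\le\varepsilon m_j(r)$, so (6.6) gives $c_J\ge c\,m_j(r)$.

The values $y_j$ of the folds selecting a given $J$ lie in nine intervals of length $r$. Within each interval their total weight is at most $Cc_J$. Hence $\sum_{j\text{ selects }J}w_j^2\le Cc_J^2$. Summing over $J$ and using (6.7) gives $\log\kappa\sum_jw_j^2\le Ch^2$. ∎

The next two lemmas describe the prior. For $L^2\le\lambda\le n$, let $\mathcal B(\lambda)$ be the set of smooth $\mu$ with $\|\mu^{(j)}\|_\infty\le n\lambda^j$ for $0\le j\le L$.

**Lemma 6.3.** *Let $n$ be large and let $I\subset[0,1]$ be an interval with $|I|\ge L/\lambda$.*

*(i) If $a\sqrt{2L}\le\lambda$, then $P(W^a\notin\mathcal B(\lambda))\le e^{-n}$.*

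*(ii) If $\mu$ obeys on $I$ the bounds defining $\mathcal B(\lambda)$, then for $j\le3$ and $p\in\{2,\infty\}$,*
$$\|\mu^{(j)}\|_{p,I}\le C(L\lambda)^j\|\mu\|_{p,I}+n^{-10},\qquad\|\mu\|_{\infty,I}\le C(L\lambda)^{1/2}\|\mu\|_{2,I}+n^{-10}.$$

*(iii) If $\mu\in\mathcal B(\lambda)$, then $|\mu''|\le C\lambda^2\|\mu\|_\infty+n^{-10}$ on $[L/\lambda,1-L/\lambda]$.*

*(iv) $\log N(n^{-5},\mathcal B(\lambda),\|\cdot\|_{\infty,I})\le C|I|\lambda L$.*

Part (c) of the theorem requires small ball probabilities with their leading constant. Put
$$\Phi(a,\epsilon)=\frac{4\sqrt2}{3\pi}\,a\log^{3/2}(1/\epsilon).$$

**Lemma 6.4.** *(i) Let $X$ be a continuous Gaussian process on an interval $I$ of length $N\Delta$. Suppose that on every $N$-point grid of spacing $\Delta$ in $I$, the successive conditional standard deviations are at least $v$. Then for every $u$,*
$$P(\|X-u\|_{1,I}\le\epsilon)\le2\{C\epsilon/(|I|v)\}^N.$$

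*(ii) As $\epsilon\to0$, uniformly in $a\ge1$ and $u$, we have $P(\|W^a-u\|_1\le\epsilon)\le e^{-(1-o(1))\Phi(a,\epsilon)}$.*

*(iii) Let $X$ be centered, stationary and Gaussian with spectral density at most $4\varrho_a$. As $a\to\infty$ with $\log(1/\epsilon)\asymp\log a$, uniformly over intervals with $|I|\le1$,*
$$P(\|X\|_{2,I}\le\epsilon)\ge e^{-(|I|+o(1))\Phi(a,\epsilon)}.$$

**Remark 6.1.** Aurzada et al. (2009) obtain the order $\log^{3/2}(1/\epsilon)$ for a periodic process with Gaussian spectrum. The use of a grid in (i) and (ii) goes back to an argument of Tsirelson presented there.

**Lemma 6.5.** *Assume (3.1). Suppose $\nu_u$ has a density $p$ with $p\ge1/(2\Gamma)$ on $[0,1]$. If $\|\mu-u\|_\infty\le n^{-3}$ and $n^{-2}\le\sigma\le2n^{-2}$, then for large $n$,*
$$\mathrm{KL}(f_0,f_{\mu,\sigma})\vee V(f_0,f_{\mu,\sigma})\le C(\Gamma)\{h^2(p,f_0)+1/n\}.$$

*Proof.* Convexity of $h^2$ gives $h(f_{u,\sigma},\phi_\sigma*f_0)\le h(p,f_0)$ and
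$$h^2(\phi_\sigma*f_0,f_0)\le C(\Gamma,H)\,\sigma\le1/n. \tag{6.9}$$
With (4.1), this gives the stated bound for $h^2(f_0,f_{\mu,\sigma})$. On $[0,1]$ we have $f_{\mu,\sigma}(y)\ge\phi_\sigma(2\sigma)\,\nu_u([y-\sigma,y+\sigma])\ge c/\Gamma$. Conclude with $\mathrm{KL}\vee V\le Ch^2(1+\log\|f_0/f_{\mu,\sigma}\|_\infty)^2$ (Ghosal and van der Vaart, 2007, Lemma 8). ∎

A lower bound on $Z_n$ now yields a bound on the number of folds.

**Lemma 6.6.** *Let $f_0$, possibly depending on $n$, satisfy (3.1) with fixed $\Gamma,H$. Suppose that $n^{1/C_0}\le K\le(C_0n)^{1/3}$, and that $Z_n\ge e^{-C_0KL}$ with probability tending to one. Put $\epsilon^2=KL/n$. There is $C$, depending only on $\Gamma$, $C_0$ and the prior, such that outside a negligible set:*

*(i) $\mu\in\mathcal B(CK)$ and $\|\mu\|_\infty\le3$;*

*(ii) $\|F_\mu-F_0\|_1\le C\epsilon$, and $F_\mu-F_0$ is within $C\epsilon^2$ in $L_1$ of a function with supremum norm and total variation at most $C\epsilon$;*

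*(iii) $\mu$ has at most $CK^3/n$ folds in $[L/K,1-L/K]$, and at most $L^7K^3/n$ in $[0,1]$.*

*Proof.* We first show that for $K\le\lambda\le KL^2$,
$$\{\mu\in\mathcal B(\lambda):\ \inf_{s>0}h^2(f_{\mu,s},f_0)\ge C\lambda L/n\}\quad\text{is negligible}. \tag{6.10}$$
Against $\sigma>1$, reject when some observation is outside $[0,1]$. The type II error is at most $(2\pi)^{-n/2}$.

Against $\sigma\le1$, add independent $\mathrm N(0,n^{-4})$ noise to the data. This moves $f_0$ by at most $n^{-1/2}$ in Hellinger distance, by (6.9). It turns $f_{\mu,\sigma}$ into $f_{\mu,s}$ with $s\in[n^{-2},2]$. By (4.1) and Lemma 6.3(iv), these densities have Hellinger entropy at most $C\lambda L$ at radius $1/n$. Combining the tests of Section 2 over a net proves (6.10).

By Assumption 5.1, $\{A>CKL\}$ is negligible. By Lemma 6.3(i) and (6.10), we may therefore assume that $\mu\in\mathcal B(KL^2)$ and that $h^2:=h^2(f_{\mu,s},f_0)\le CL^3/K^2$ for some $s$. If $\|\mu\|_\infty>3$, Lemma 6.3(ii) shows that $|\mu|>2$ for a time at least $c/(KL^3)$. This contradicts $\nu_\mu(|y|>2)\le2h^2$.

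So $\|\mu\|_\infty\le3$, and Lemma 6.3(ii) shows that Lemma 6.2 applies with $\kappa=CK^2L^6$. It gives at most $L^9$ folds, so the total variation of $\mu$ is at most $L^{10}$. Apply (2.1) and Lemma 6.4(ii) at radius $K^{-1/2}$. Given $A=a\ge1$, such functions have prior probability at most
$$\exp(CL^{10}K^{1/2}-caL^{3/2}).$$
Hence $\{A>CK/\sqrt L\}$ is negligible, and (i) follows from Lemma 6.3(i).

Now (6.10) with $\lambda=CK$ gives $h(f_{\mu,s},f_0)\le C\epsilon$ for some $s$. Lemma 6.1 gives $s\le C\epsilon^2$. The function $y\mapsto\int_{-\infty}^y(f_{\mu,s}-f_0)$ has total variation at most $C\epsilon$ and is within $s$ of $F_\mu-F_0$ in $L_1$. Since $F_\mu-F_0$ vanishes outside $[-3,3]$, this proves (ii).

Finally, Lemma 6.2 gives $\sum_j1/|\mu''(t_j)|\le CK/n$. We have $|\mu''|\le\kappa$ everywhere, and $|\mu''|\le CK^2$ on $[L/K,1-L/K]$ by Lemma 6.3(iii). This proves (iii). ∎

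The last lemma provides a function that climbs through most of the support, returns quickly, and climbs again.

**Lemma 6.7.** *Let $0<\theta<1/20$. Let $\bar f$ be a density on $[0,1]$, smooth there, with $1/\Gamma\le\bar f\le\Gamma$ and quantile function $\bar\mu$. For all large $B$ there is a smooth $u:[0,1]\to[0,1]$ with the following properties.*

*(i) $u=\bar\mu$ wherever $\bar\mu\le\theta$.*

*(ii) There are disjoint intervals $U$ and $U+\Delta$, each mapped onto $[4\theta,1-4\theta]$, on which $u'=2/\bar f(u)$.*

*(iii) $\nu_u$ has density $\bar f+e$, where $e\ge-C/B$ and $|e(y)|\le CB^{-1}\sum_{j\le C}|y-y_j|^{-1/2}$ for some points $y_j$. Here $C$ depends only on $\Gamma$ and $\theta$.*

*(iv) $u$ has an extension to $\mathbb R$ with $L_2$ norm $O(1)$, such that $|\omega\hat u(\omega)|=O(1)$ for $|\omega|\ge B^{2/3}$, and $\int_{|\omega|>B}|\hat u|=O(B^{-k})$ for every $k$.*

**Remark 6.2.** The folds of this function have curvature of order $B^2$, and (iii) gives squared Hellinger error $O(B^{-2}\log B)$. So (6.1) is sharp up to its constant.

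## 7 Proof of the main theorem

### 7.1 Parts (a) and (b)

Let $K=(n/L)^{1/(2\beta+1)}$, so that $\epsilon_n=K^{-\beta}$ and $n\epsilon_n^2=KL$. Extend $\mu_0$ to a compactly supported member of $C^{\beta+1}(\mathbb R)$, and put $\Psi_K=K\Psi(K\cdot)$. Then $\mu_0*\Psi_K$ and its derivative are uniformly within $C\epsilon_n$ of $\mu_0$ and $\mu_0'$.

Add an affine function $l$, with coefficients $O(\epsilon_n)$, so that $u=\mu_0*\Psi_K+l$ has $u(0)=0$ and $u(1)=1$. Since $\mu_0'$ is Lipschitz and bounded away from zero, the density of $\nu_u$ is uniformly within $C\epsilon_n$ of $f_0$.

Cut $l$ off smoothly outside $[-1,2]$, and put $u_*=(\mu_0+l)*\Psi_K$. Then $\|u_*-u\|_\infty\le n^{-4}$ for large $n$. For $K/\sqrt{\log K}\le a\le2K/\sqrt{\log K}$, (2.2) gives
$$\|u_*\|_{\mathbb H^a}^2\le Ca\sup_{|\omega|\le K}\frac{e^{\omega^2/(4a^2)}}{1+\omega^2}\le Ca.$$
Lemmas 6.3 and 6.4(iii) and the correlation inequality give
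$$P(\|W^a\|_\infty\le n^{-4})\ge P\big(\|W^a\|_2\le n^{-5},\ W^a\in\mathcal B(KL)\big)\ge e^{-CKL}.$$
This range of $A$, together with $\sigma\in[n^{-2},2n^{-2}]$, has prior probability $e^{-o(KL)}$. By (2.2), Lemma 6.5 and (2.3), $Z_n\ge e^{-CKL}$ with probability tending to one. So Lemma 6.6 applies.

If $\beta>1$, then $L^7K^3/n\to0$, so there is no fold. By (4.2), $d(\mu,\mu_0)\le\|F_\mu-F_0\|_1\le C\epsilon_n$.

If $\beta=1$, then $K^3/n=1/L\to0$ and $L/K=\tau_n$, so there is no fold in $[\tau_n,1-\tau_n]$. Continuing $\mu$ by constants outside this interval makes it monotone and changes it by at most $12\tau_n$ in $L_1$. Now (4.2) gives $d(\mu,\mu_0)\le C\tau_n$. ∎

### 7.2 Part (c)

For an integer $\Gamma\ge2$, let $O_\Gamma$ be the open set of $f\in\mathcal F^\beta$ with $1/\Gamma<f<\Gamma$ on $[0,1]$. Let $\mathcal G_n(f,\delta)$ be the event in (c) with $f_0=f$. We prove the following.

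**Claim.** *There is $\delta_\Gamma>0$ such that for every smooth $\bar f\in O_\Gamma$ there are densities $f_K\to\bar f$ in $\mathcal F^\beta$ and sample sizes $n=n(K)\to\infty$ with $E_{f_K}\Pi_n(\mathcal G_n(f_K,\delta_\Gamma))\to1$.*

The claim implies (c). For fixed $n$, the map $f\mapsto E_f\Pi_n(\mathcal G_n(f,\delta_\Gamma))$ is lower semicontinuous, by Fatou's lemma. So the set of $f\in O_\Gamma$ at which it exceeds $1-1/k$ for some $n\ge k$ is open. By the claim this set is dense in $O_\Gamma$, so its complement in $O_\Gamma$ is nowhere dense. Take the union of these complements over $k$ and $\Gamma$.

As in Castillo (2008), we prove the claim by comparing a prior probability with $Z_n$. Fix $b$ with $1+\max(\beta,\frac12)<b<2$. We will choose $\theta,c_1,m,\delta$, in this order. These constants depend only on $\Gamma$, $b$ and the prior, whereas $O(\cdot)$, $o(\cdot)$ and "large $K$" may also depend on $\bar f$. Put
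$$n=\lceil c_1K^3\rceil,\qquad a_*=\frac K{\sqrt{8b\log K}},\qquad\Lambda=\Phi(a_*,1/K)\asymp K\log K.$$
Note that $\Phi(xa_*,K^{-s})=xs^{3/2}\Lambda$.

*Step 1: a random perturbation.* Let $T=[\theta/(2\Gamma),\theta/\Gamma]$, on which $\bar\mu\le\theta$. Let $\chi$ be smooth, supported in $T$, and equal to one on an interval of length $0.999|T|$. Let $X$ be the centered stationary Gaussian process with spectral measure uniform on $[-K,K]$, and set $\zeta=K^{-b}\chi X$.

Call $\zeta$ *typical* if
$$\|\zeta^{(j)}\|_\infty\le K^{j-b}\log K\quad(j\le2),\qquad\int_{|\omega|>(1+\theta)K}|\hat\zeta|\le K^{-12}.$$
This has probability tending to one, by the Gaussian maximal inequality and the rapid decay of $\hat\chi$.

For typical $\zeta$ and large $K$, the function $\bar\mu+\zeta$ is the quantile function of a smooth density $f^\zeta$, with distribution function $F^\zeta$. The functions $\log f^\zeta$ converge uniformly to $\log\bar f$ and are bounded in $C^{\beta'}$ for every $\beta'<b-1$. Hence $f^\zeta\to\bar f$ in $\mathcal F^\beta$, and (3.1) holds with a fixed $H$.

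*Step 2: folded functions make $Z_n$ large.* Let $\zeta$ be typical and $f_0=f^\zeta$. Take $u$ from Lemma 6.7 with $B=K/4$, and let $(1+2\theta)a_*\le a\le(1+3\theta)a_*$.

Truncate the spectrum of $u$ at $B$ and that of $\zeta$ at $(1+\theta)K$, and call the sum $u_*$. Then $\|u_*-u-\zeta\|_\infty=O(K^{-12})$. By (2.2),
$$\|u_*\|^2_{\mathbb H^a}=O\Big(a+K^{b/8}+aK^{-2b+2b(1+\theta)^2/(1+2\theta)^2}\log^2K\Big)=o(\Lambda).$$

Let $U'\subset U$ be the part where $u\in[5\theta,1-5\theta]$. The complement $R$ of $U'\cup(U'+\Delta)$ consists of three intervals of total length at most $10\Gamma\theta$. Let $\Xi$ be the set of $\xi\in\mathcal B(KL)$ with
$$\|\xi+\xi(\cdot+\Delta)\|_{2,U}\le K^{-2-\theta},\qquad\|\xi-\xi(\cdot+\Delta)\|_{2,U}\le K^{-15/8},\qquad\|\xi\|_{2,R}\le K^{-11}.$$
The second constraint can be loose because opposite perturbations of the two laps cancel to first order. This is the source of the gain in prior mass.

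The processes $W^a\pm W^a(\cdot+\Delta)$ have spectral densities at most $4\varrho_a$, and $|U|\le\frac12$. Lemmas 6.3(i) and 6.4(iii) and the correlation inequality give
$$-\log P(W^a\in\Xi)\le(1+3\theta)\Big\{\tfrac12(2+\theta)^{3/2}+\tfrac12\big(\tfrac{15}8\big)^{3/2}+C\Gamma\theta+o(1)\Big\}\Lambda.$$
Since $\frac12\{2^{3/2}+(15/8)^{3/2}\}<2.698$, we can fix $\theta$ so that this is at most $2.7\Lambda$ for large $K$.

We check that $u_*+\xi$ fits $f^\zeta$ for every $\xi\in\Xi$. On $U\cup(U+\Delta)$, define $\xi_1=\chi_1(u)\xi$, where $\chi_1$ is a smooth cutoff supported in $(4\theta,1-4\theta)$ and equal to one on $[5\theta,1-5\theta]$. Elsewhere set $\xi_1=0$. Lemma 6.3(ii) gives $\|\xi-\xi_1\|_\infty\le K^{-10}$, so
$$\|(u_*+\xi)-(u+\zeta+\xi_1)\|_\infty\le n^{-3}. \tag{7.1}$$
For $j\le3$ it also gives
$$\|\xi_1^{(j)}\|_2\le K^{j-15/8+o(1)},\qquad\|\xi_1^{(j)}\|_\infty\le K^{j-11/8+o(1)},\qquad\|(\xi_1+\xi_1(\cdot+\Delta))^{(j)}\|_{2,U}\le K^{j-2-\theta+o(1)}.$$

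For $0\le x\le1$, the function $u_x=u+x\xi_1$ has derivative bounded above and away from zero on both intervals. Let $\pi_x$ be the density of the image of Lebesgue measure on $U\cup(U+\Delta)$ under $u_x$. Differentiating against a test function gives
$$\partial_x^k\pi_x(y)=(-\partial_y)^k\sum_{t:\,u_x(t)=y}\frac{\xi_1(t)^k}{u_x'(t)},\qquad\partial_y=\frac1{u_x'}\,\partial_t.$$
At $x=0$ the two preimages are $t$ and $t+\Delta$, and they have the same slope. Therefore
$$\|\partial_x\pi_x|_{x=0}\|_2\le K^{-1-\theta+o(1)},\qquad\sup_x\|\partial_x^2\pi_x\|_2\le K^{2-15/8-11/8+o(1)}=K^{-5/4+o(1)}.$$
Thus $\|\pi_1-\pi_0\|_2=o(1/K)$. The formula with $k=1$ also gives $\|\pi_1-\pi_0\|_\infty=o(1)$.

Since $u=\bar\mu$ on $T$, the density of $\nu_{u+\zeta+\xi_1}$ is $p=f^\zeta+e+\pi_1-\pi_0$. By Lemma 6.7(iii), $p\ge1/(2\Gamma)$ on $[0,1]$ and
$$h^2(p,f^\zeta)\le C\int\min(e^2,|e|)+o(K^{-2})\le CK^{-2}\log K.$$
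The range of $A$, together with $\sigma\in[n^{-2},2n^{-2}]$, has prior probability $e^{-o(\Lambda)}$ because $q<3/2$. Combine (2.2), (7.1), Lemma 6.5 and (2.3), and fix $c_1$ so small that the factor $e^{-2n\epsilon^2}$ in (2.3) is at least $e^{-0.01\Lambda}$. Uniformly over typical $\zeta$, with probability tending to one,
$$Z_n\ge e^{-2.72\Lambda}. \tag{7.2}$$

*Step 3: functions near the quantile function.* By (7.2), Lemma 6.6 applies. It bounds the number of folds in $[L/K,1-L/K]$ by a constant $M$. Let $\mathcal E_\zeta$ be the set of $\mu$ that satisfy its conclusions for $f_0=f^\zeta$ and have $\|\mu-\bar\mu\|_1\le2\delta$. We will find a typical $\zeta$ with $\Pi(\mathcal E_\zeta)\le e^{-2.78\Lambda}$.

Split $[0,1]$ into $m$ equal closed cells. For $\mu\in\mathcal E_\zeta$, mark the two end cells and all cells that contain a fold or an endpoint of $T$. Let $S$ be the union of the marked cells and their neighbors. For large $K$ we have $|S|\le C(M+1)/m$.

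If $t\notin S$, then $\mu$ is monotone within distance $1/m$ of $t$. Since $\bar\mu$ is $\Gamma$-Lipschitz, a gap $|\mu(t)-\bar\mu(t)|\ge x:=1/(3\Gamma m)$ would force $\|\mu-\bar\mu\|_1\ge x^2/(4\Gamma)$. We choose $\delta<x^2/(8\Gamma)$, which excludes this. Since $\bar\mu$ increases by at least $3x$ across each cell, we obtain two facts:

- $\mu$ is increasing on the whole set $[0,1]\setminus S$.
- For $t\notin S\cup T$, the value $\mu(t)$ lies outside the interval $\bar\mu(T)$, on the same side as $\bar\mu(t)$.

Put $r_K=K^{-2}\log^2K$. Give each pair $(\zeta,\mu)$, with $\zeta$ typical and $\mu\in\mathcal E_\zeta$, a *label*. It records $S$, the restriction $\mu|_S$ up to a set of sup-norm diameter $r_K$, and $F_\mu-F^\zeta$ up to a set of $L_1$ diameter $r_K$. By Lemma 6.3(iv), Lemma 6.6(ii) and (2.1), the number of labels needed is at most
$$2^m\exp(C|S|K\log K+CK)\le\exp(C_1m^{-1}K\log K) \tag{7.3}$$
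for large $K$, where $C_1$ does not depend on $m$.

Two pairs with the same label satisfy
$$\|\mu_1-\mu_2\|_1\le\|\zeta_1-\zeta_2\|_1+3r_K,\qquad\|\zeta_1-\zeta_2\|_1\le\|\mu_1-\mu_2\|_{1,T}+2r_K. \tag{7.4}$$
Indeed, $\|\zeta_1-\zeta_2\|_1=\|F^{\zeta_1}-F^{\zeta_2}\|_1$. The first inequality then follows from the equality case of (4.2) on $[0,1]\setminus S$. For the second, $F^{\zeta_1}-F^{\zeta_2}$ is supported in $\bar\mu(T)$. On that interval, times outside $S\cup T$ contribute equally to $F_{\mu_1}$ and $F_{\mu_2}$, so (4.2) on $S\cup T$ applies.

*Step 4: small $A$ cannot reproduce the perturbation.* Put $\gamma=\min\{0.01,(2-b)/2\}$. Let $\mathcal V$ be the space of real trigonometric polynomials with period $1.001|T|$ and frequencies at most $0.996K$. For large $K$, $\dim\mathcal V\le0.997|T|K/\pi$. Let $\mathcal A$ be the set of functions within $K^{-b-\gamma}$ of $\mathcal V$ in $L_1(T)$. We claim that
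$$P(W^a\notin\mathcal A)\le\exp(-K^{1.005})\qquad(a\le0.99a_*). \tag{7.5}$$

To see this, split $W^a$ into its spectral parts inside and outside $[-0.995K,0.995K]$. By (A.1) in the Appendix, the $L_2(T)$ distance of the inner part from $\mathcal V$ has second moment $O(K^{-k})$ for every $k$. Since $(0.995/0.99)^2>1.01$ and $2b>3$, the outer part has variance at most $K^{-2b-0.03}$. Its weak variance in $L_2(T)$ is at most $2\pi\varrho_a(0.995K)\le K^{-2b-1.03+o(1)}$. Borell's inequality gives (7.5).

Call a typical $\zeta$ *bad* if $\mathcal E_\zeta$ meets $\mathcal A$. Consider all pairs $(\zeta,\mu)$ with $\mu\in\mathcal E_\zeta\cap\mathcal A$ and a given label. By the first inequality in (7.4), these $\mu$ lie in an $L_1$ ball of radius $3K^{-b}\log K$. The volume bound in $\mathcal V$ splits them into at most $(CK^\gamma\log K)^{\dim\mathcal V}$ sets of $L_1(T)$ diameter $3K^{-b-\gamma}$. By the second inequality in (7.4), the $\zeta$ belonging to one such set lie in an $L_1$ ball of radius $4K^{-b-\gamma}$. This is where $b<2$, and hence $\beta<1$, is needed.

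The values of $X$ at spacing $\pi/K$ are independent standard normals. By Lemma 6.4(i), each of these balls has probability at most $2(CK^{-\gamma})^N$, where $N=\lfloor0.999|T|K/\pi\rfloor$. So the bad $\zeta$ lie in a set of probability at most
$$\exp\big\{\big(C_1/m-0.002\,\gamma|T|/\pi+o(1)\big)K\log K\big\}.$$
This tends to zero if $m$ is large enough. For each large $K$, fix a typical $\zeta$ that is not bad. By (7.5),
$$\Pi(\mathcal E_\zeta,\ A\le0.99a_*)\le\exp(-K^{1.005}).$$

*Step 5: large $A$ has too little prior mass.* For this fixed $\zeta$, (7.4) shows that the functions with one label lie in an $L_1$ ball of radius $3r_K=K^{-2+o(1)}$. For $a\ge0.99a_*$, Lemma 6.4(ii) and (7.3) give
$$\Pi(\mathcal E_\zeta\mid A=a)\le\exp\big\{C_1m^{-1}K\log K-(0.99\cdot2^{3/2}-o(1))\Lambda\big\}.$$
Since $0.99\cdot2^{3/2}>2.8$, this is at most $e^{-2.79\Lambda}$ if $m$ is large enough. We fix $m$ to meet this requirement and that of Step 4.

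Thus $\Pi(\mathcal E_\zeta)\le e^{-2.78\Lambda}$, and (7.2) shows that $\mathcal E_\zeta$ is negligible. By Lemma 6.6 and reflection symmetry, $\{d(\mu,\bar\mu+\zeta)\le\delta\}$ is negligible too. Lemma 6.6(ii) also gives $\|F_\mu-F^\zeta\|_1<n^{-1/4}$ outside a negligible set. The claim follows with $f_K=f^\zeta$. ∎

## 8 Discussion

For Lipschitz log-densities, the transfer function can be read as a quantile function without imposing monotonicity. Below that smoothness this reading can fail even while the distribution is estimated well. The rate in (a) has the same logarithmic factor that Castillo, Kerkyacharian and Picard (2014) found for heat kernel priors in identified models. We do not claim that it is optimal for the distance $d$.

Some questions remain open. The theorem does not cover inverse-gamma priors on $\sigma$, or densities that vanish at the edge of their support or have unbounded support. At $\beta=1$ it leaves open whether folds occur within $\tau_n$ of the endpoints. Part (c) concerns a subsequence and does not identify a limiting posterior.

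## Appendix

### A.1 Proof of Lemma 6.3

For $j\le L$, the process $\lambda^{-j}(W^a)^{(j)}$ has variance $(a/\lambda)^{2j}(2j)!/j!\le1$, and its derivative has variance at most $C\lambda^2$. Its expected supremum norm is therefore $O(\sqrt{\log n})$. Borell's inequality and a union bound give (i).

Consider an interval of length $\ell$, where $\frac12e^{-30}L/\lambda\le\ell\le e^{-30}L/\lambda$. On it, the Taylor polynomial $Q$ of degree $L-1$ satisfies
$$|(\mu-Q)^{(j)}|\le n\lambda^L\ell^{L-j}/(L-j)!\le Cn^{-25}\qquad(j\le3).$$
The classical inequalities of Markov, Nikolskii and Bernstein for polynomials give, on this interval,
$$\|Q'\|_p\le CL^2\ell^{-1}\|Q\|_p,\qquad\|Q\|_\infty\le L\ell^{-1/2}\|Q\|_2,\qquad|Q''(\text{midpoint})|\le C(L/\ell)^2\|Q\|_\infty.$$
Partitioning $I$ into such intervals gives (ii). Centering one at the point in question gives (iii). For (iv), there are at most $C|I|\lambda/L$ intervals. On each we cover a ball of radius $2n$ in dimension $L$ to accuracy $n^{-6}$, which costs entropy $CL^2$. ∎

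### A.2 Proof of Lemma 6.4

(i) If $\|X-u\|_{1,I}\le\epsilon$, then for at least half of the grid offsets, the sum of $|X-u|$ over the grid is at most $2\epsilon/\Delta$. For a fixed offset this confines the sampled vector to a set of volume $(4\epsilon/\Delta)^N/N!$. The vector has density at most $v^{-N}$. Average over the offsets.

(ii) Take $N=\lfloor a\sqrt{8\log(1/\epsilon)}/\pi\rfloor$ and $\Delta=1/N$. The sampled sequence has spectral density at least $N\varrho_a(Nx)$ on $[-\pi,\pi]$. By the Kolmogorov–Szegő formula, its one-step prediction variance is at least
$$2\pi\exp\Big\{\frac1{2\pi}\int_{-\pi}^\pi\log\big(N\varrho_a(Nx)\big)dx\Big\}=\frac{\sqrt\pi N}a\,e^{-\pi^2N^2/(12a^2)}\ge\epsilon^{2/3}.$$
Part (i) gives the bound $2(C\epsilon^{2/3})^N=e^{-(1-o(1))\Phi(a,\epsilon)}$.

(iii) By stationarity and monotonicity in $|I|$, it suffices to treat a fixed $I$. Let $I'$ be a slightly longer concentric interval. Let $\chi$ be smooth, supported in $I'$ and equal to one on $I$. Put $\omega_k=2\pi k/|I'|$ and $X_k=\int\chi(t)X(t)e^{-i\omega_kt}dt$. For any centered stationary $X$ with spectral density $\varrho$,
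$$X=\frac1{|I'|}\sum_kX_ke^{i\omega_kt}\ \text{ on }I,\qquad E|X_k|^2=\int|\hat\chi(\omega_k-\omega)|^2\varrho(\omega)\,d\omega, \tag{A.1}$$
and $\hat\chi$ decays faster than any power.

Let $\Omega=a\{1+\sqrt{8\log(1/\epsilon)}\}$. Since $\epsilon$ is at least a fixed power of $1/a$, (A.1) gives
$$E|X_k|^2\le Ca^{-1}e^{-(|\omega_k|-a)_+^2/(4a^2)}\quad(|\omega_k|\le\Omega),\qquad\sum_{|\omega_k|>\Omega}E|X_k|^2\le C\epsilon^2.$$
Require the real and imaginary parts of $X_k$ to have modulus at most $\epsilon a^{-1/2}$ for $0\le\omega_k\le\Omega$. Require also $\sum_{|\omega_k|>\Omega}|X_k|^2\le2C\epsilon^2$. By the correlation inequality, minus the logarithm of the probability of all these events is at most
$$\log2+2\sum_{0\le\omega_k\le\Omega}\Big\{\log\frac C\epsilon-\frac{(\omega_k-a)_+^2}{8a^2}\Big\}=(|I'|+o(1))\Phi(a,\epsilon).$$
On these events $\|X\|_{2,I}\le C\epsilon\log^{1/4}(1/\epsilon)$. Replace $\epsilon$ by $\epsilon/\log(1/\epsilon)$, and let $|I'|$ decrease to $|I|$. ∎

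### A.3 Proof of Lemma 6.7

*The return profile.* Put $y_-=3\theta$ and $y_+=1-3\theta$. Let $\Psi_+$ be a strictly positive Schwartz probability density with spectrum in $[-1,1]$. One is obtained by convolving a nonnegative band-limited Schwartz density with itself.

Define $Q$ by $\hat Q(\omega)=-|\omega|\hat\Psi(\omega)$. Then $\int Q=0$, and $Q(x)-1/(\pi x^2)$ decays rapidly at infinity together with its derivatives. Define $P$ by
$$P(-\infty)=y_+,\qquad P'=-(y_+-y_-)\Psi_++\varepsilon Q,$$
so that $P(+\infty)=y_-$. Choose $\varepsilon>0$ so small that $P$ takes values in $(y_--\theta/2,\,y_++\theta/2)$. By Sard's theorem applied to $Q/\Psi_+$, we can also arrange that all zeros of $P'$ are simple.

There is $x_0$ such that $P'(x)\asymp x^{-2}$ and $|P^{(j+1)}(x)|\le C_j|x|^{-2-j}$ for $|x|\ge x_0$. Choose $0<\rho<\theta/4$ with $P(-x_0)>y_++2\rho$ and $P(x_0)<y_--2\rho$.

Let $v(s)=2\Gamma s+P(Bs)$. Its tails are modeled on Boole's measure-preserving map $s\mapsto s-1/s$. It increases on the branch $s\le-x_0/B$, which passes through $y_+$, and on the branch $s\ge x_0/B$, which passes through $y_-$. On these branches, write $q_+(y)$ and $q_-(y)$ for $1/v'$ as a function of $y=v(s)$.

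On both branches $v'\asymp1+1/(Bs^2)$, $|v^{(j+1)}|\le C_jv'|s|^{-j}$ and $|s|v'\ge cB^{-1/2}$. Consequently
$$q_\pm\le1/(2\Gamma),\qquad|q_\pm^{(j)}|\le C_jB^{j/2}.$$
Moreover $q_+\ge c$ for $y\le y_+$, since there $Bs^2\ge c$. Also $q_+\le C/B$ for $y\ge y_++\rho$, since there $|Bs|\le C$. The mirror statements hold for $q_-$.

*The two laps.* Let $\alpha_\pm$ be smooth cutoffs, equal to one within $\rho$ of $y_\pm$ and to zero beyond $2\rho$. Let $\vartheta$ equal $1$, $\frac12$ and $0$ below, inside and above $[y_-,y_+]$ respectively. Let $\varpi$ be a smooth density with compact support in $(1-\theta,1)$. For a number $\tau=O(1/B)$ chosen below, set
$$p_1=\alpha_+q_++\alpha_-(\bar f-q_-)+(1-\alpha_+-\alpha_-)\vartheta\bar f,\qquad p_2=\bar f-p_1-\tau\varpi.$$
These functions are smooth, with $j$th derivatives $O(B^{j/2})$. We have $p_1\ge c$ on $[0,y_+]$ and $p_2\ge c$ on $[y_-,1]$.

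Start at $u(0)=0$ and solve $u'=1/p_1(u)$ until $u$ reaches $y_+$. Then follow a translate $v(\cdot-t_0)$ from its first branch until its second branch reaches $y_-$. Then solve $u'=1/p_2(u)$ until $u$ reaches $1$. The joins are smooth, because $p_1=q_+$ near $y_+$ and $p_2=q_-$ near $y_-$.

The occupation density of this path is $\bar f-\tau\varpi+e_0$, where
$$e_0=(1-\alpha_+)q_+1_{y>y_+}+(1-\alpha_-)q_-1_{y<y_-}+e_1$$
and $e_1$ is the contribution of $|s|\le x_0/B$. Here $q_\pm$ are taken to be zero outside the ranges of their branches. The first two terms are at most $C/B$.

On $[-x_0,x_0]$, the function $P(x)+2\Gamma x/B$ converges smoothly to $P$, whose critical points are nondegenerate. Hence $e_1\le CB^{-1}\sum_{j\le C}|y-y_j|^{-1/2}$. The function $e_0$ depends on neither $\tau$ nor $\bar f$. Taking $\tau=\int e_0$ makes the total time equal to one. This proves (i)–(iii).

*The spectrum.* Near $0$ and $1$ we have $u=\bar\mu$. Continue $u$ by a fixed smooth, compactly supported extension of $\bar\mu$. The function $z=u'-BP'(B(\cdot-t_0))$ is constant for $|t-t_0|\le\rho/(2\Gamma)$. Elsewhere, the differential equations and the tail bounds on $P$ control its derivatives, giving $\|z^{(j)}\|_{1,\mathbb R}=O(B^{(j+1)/2})$. So $|\hat z(\omega)|=O(B^{(j+1)/2}|\omega|^{-j})$ for every $j$. The Fourier transform of $BP'(B\,\cdot)$ is bounded and supported in $[-B,B]$. Together these give (iv). ∎
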